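# A forward-backward algorithm with linesearch and inertia in arbitrary directions: a sharp summability condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the double forward-backward algorithm with linesearch of Hanjing, Jailoka and Suantai for a solvable convex minimization problem in a Hilbert space. Its weak convergence was proved for stepsizes bounded away from zero and inertial parameters with $\sum\beta_k<\infty$. We let the inertial term be any vector whose length is at most $\beta_k$ times that of the last displacement. We prove weak convergence when $\sum(\beta_k^*)^2/k<\infty$, where $\{\beta_k^*\}$ is the nonincreasing rearrangement of $\{\beta_k\}$. The lower bound on the stepsizes can be replaced by linear growth of the gradient or by boundedness of the iterates, and it can simply be deleted if $\sum\beta_k^2<\infty$. For nonincreasing parameters and arbitrary directions in infinite dimensions, the new condition is also necessary, already for the $L^1$ penalty. As an application, we determine which nonincreasing relative error tolerances preserve weak convergence of the proximal point algorithm for convex functions in infinite dimensions, when its parameters stay in a compact subset of $(0,\infty)$.

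**Keywords:** convex minimization; forward-backward splitting; linesearch; inertia; relative errors; weak convergence

**Mathematics Subject Classification:** 65K05, 90C25, 47J25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. This paper concerns the problem

$$\min_{x\in\mathcal H}\ \mathcal F(x):=f_1(x)+f_2(x),\tag{1.1}$$

whose solution set $\Omega$ is always assumed to be nonempty. We work under the following hypotheses.

- **(H1)** The functions $f_1,f_2:\mathcal H\to\mathbb R\cup\{\infty\}$ are proper, convex and lower semicontinuous, and $\operatorname{dom}f_2$ is a closed set contained in $\operatorname{dom}f_1$.
- **(H2)** The function $f_1$ is differentiable on a neighbourhood of $\operatorname{dom}f_2$. On each bounded subset of $\operatorname{dom}f_2$, its gradient is bounded and uniformly continuous.

For every $\alpha>0$, the solutions of (1.1) are the fixed points of

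$$FB_\alpha(x):=\operatorname{prox}_{\alpha f_2}(x-\alpha\nabla f_1(x)).$$

The classical forward-backward method iterates this map with a stepsize determined by a Lipschitz constant of $\nabla f_1$ [6]. Bello Cruz and Nghia [4] used a linesearch to dispense with Lipschitz continuity; see also Salzo [14]. Kankam, Pholasa and Cholamjiak [11] gave a version with two forward-backward steps. Hanjing, Jailoka and Suantai [9] then proposed the following rule and inertial method. The parameters $\sigma>0$, $\theta\in(0,1)$, $\mu\in(0,\frac12]$ and $\delta\in(0,\frac\mu4)$ are fixed throughout.

---

**Linesearch 1.** Given $x\in\operatorname{dom}f_2$, return the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $z=FB_\alpha(x)$ and $y=FB_\alpha(z)$ satisfy

$$\alpha\big\{(1-\mu)\|\nabla f_1(y)-\nabla f_1(z)\|+\mu\|\nabla f_1(z)-\nabla f_1(x)\|\big\}\le\delta\big(\|y-z\|+\|z-x\|\big).$$

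---

Under (H1) and (H2), the linesearch terminates [9, Remark 3.1].

**Method 1** ([9, Method 5]). Take $x_1=y_0\in\operatorname{dom}f_2$ and $\beta_k\ge0$. For $k\ge1$, obtain $\alpha_k$ from Linesearch 1 at $x_k$ and set

$$z_k=FB_{\alpha_k}(x_k),\qquad y_k=FB_{\alpha_k}(z_k),\qquad x_{k+1}=P_{\operatorname{dom}f_2}\big(y_k+\beta_k(y_k-y_{k-1})\big).$$

**Theorem 1.1** ([9, Theorem 3.3]). *If $\inf_k\alpha_k>0$ and $\sum_k\beta_k<\infty$, then the sequence $\{x_k\}$ of Method 1 converges weakly to a solution of (1.1).*

The proof of Theorem 1.1 uses only the length of the inertial term. It applies without change to any choice of $x_{k+1}$ such that

$$x_{k+1}\in\operatorname{dom}f_2,\qquad\|x_{k+1}-y_k\|\le\beta_k\|y_k-y_{k-1}\|.\tag{1.2}$$

This freedom allows, for instance, operator-valued inertial parameters, learned corrections and relative errors in the update.

Two lines of earlier work bear on the size of $\beta_k$. The first keeps the inertial term parallel to $y_k-y_{k-1}$. In that case the parameters need not tend to zero, as was shown for the proximal point method by Alvarez and Attouch [1] and for the forward-backward method by Attouch and Cabot [2], among others. For a Lipschitz gradient and a fixed stepsize, Boţ, Fadili and Nguyen [5] and Jang and Ryu [10] have proved convergence of the iterates even with Nesterov's parameters. These proofs rely on identities which are lost when the direction is changed.

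The second line allows arbitrary directions and comes from inexact proximal methods. Rockafellar's relative error criterion [12] has summable tolerances, and Han and He [8] gave a relative criterion with square-summable tolerances. A constant tolerance is possible if the iteration is modified to compensate for the error, as in Solodov and Svaiter [15] and Sadeghi, Banert and Giselsson [13]. For an uncorrected iteration in a general Hilbert space, square summability is the weakest condition that we know of in the literature.

We show that convex minimization tolerates much slower decay. Let $\beta_n^*:=\sup_{|S|=n}\min_{k\in S}\beta_k$ be the $n$-th largest term of $\{\beta_k\}$. Our condition is

$$\sum_{n=1}^\infty\frac{(\beta_n^*)^2}{n}<\infty.\tag{1.3}$$

It forces $\beta_k\to0$. It holds whenever $\sum\beta_k^p<\infty$ for some $0<p<\infty$, since then $\beta_n^*=O(n^{-1/p})$. It also holds for $\beta_k=(\log(k+1))^{-r}$ with $r>\frac12$.

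Our main result, Theorem 3.6, gives weak convergence under (1.2) and (1.3) in each of three cases: the stepsizes are bounded below, $\nabla f_1$ grows at most linearly, or the iterates are bounded. The last case is automatic when $\sum\beta_k^2<\infty$. Theorem 3.7 adds a nonvanishing parallel inertial term and gives the rate $o(1/k)$, for stepsizes bounded below. Theorem 3.8 shows that (1.3) is necessary for nonincreasing $\{\beta_k\}$ in infinite dimensions. This necessity concerns the rule (1.2), and not the parallel rule of Method 1.

Section 2 collects the tools. Section 3 contains the methods and the three theorems. Section 4 gives applications to regression and to the inexact proximal point algorithm.

## 2. Notations and tools

We write $\rightharpoonup$ for weak convergence and $P_C$ for the projection onto a closed convex set $C$. Intervals of indices consist of integers. For a sequence $\{a_k\}$ and a set $I$ of indices, we put $a(I):=\sum_{k\in I}a_k$.

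Projections and proximity operators are nonexpansive [3]. For $u\in\operatorname{dom}f_2$, we have

$$\frac{u-FB_\alpha(u)}\alpha-\nabla f_1(u)\in\partial f_2(FB_\alpha(u)).\tag{2.1}$$

**Lemma 2.1** (Opial; see [3]). *Suppose that $\lim_k\|x_k-p\|$ exists for each $p\in\Omega$ and that all weak cluster points of $\{x_k\}$ lie in $\Omega$. Then $\{x_k\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.2** (see [4]). *For $u\in\operatorname{dom}f_2$ and $0<\alpha\le\alpha'$,*

$$\|u-FB_\alpha(u)\|\le\|u-FB_{\alpha'}(u)\|\le\frac{\alpha'}\alpha\|u-FB_\alpha(u)\|.$$

*Proof.* Denote the first two norms by $D$ and $D'$. By (2.1) and the monotonicity of $\partial f_2$, we have $D^2/\alpha+D'^2/\alpha'\le(1/\alpha+1/\alpha')DD'$. This is the inequality $(D'-D)(D'/\alpha'-D/\alpha)\le0$. $\square$

The next lemma is the point at which (1.3) enters the analysis.

**Lemma 2.3.** *Let $S\subset\mathbb N$ be finite and let $\beta_k\ge0$ for $k\in S$. Number the elements of $S$ by distinct ranks $n_k\in\{1,\dots,|S|\}$ in nonincreasing order of $\beta_k$. Put $\omega_k:=n_k^{-2}$, and let $\varepsilon\ge0$ satisfy $\sum_{k\in S}\beta_k^2/n_k\le\varepsilon^2$. Suppose that $0<\alpha_k\le\sigma$ and $0\le\ell_k\le G\alpha_k$ on $S$. If $T\subset S$ and $Q\ge0$ satisfy*

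$$\sum_{k,n\in T,\ k\le n}\frac{\alpha_k\ell_n^2}{\alpha_n}\le Q^2,$$

*then*

$$\sum_{k\in T}\beta_k\ell_k\le8\varepsilon Q+\varepsilon\sigma G\sum_{k\in T}\omega_k^2.$$

*Proof.* For $j\ge0$, let

$$T_j:=\{k\in T:\ 16^{-j-1}G<\ell_k/\alpha_k\le16^{-j}G\}.$$

These sets partition the indices of $T$ with $\ell_k>0$. For $k,n\in T_j$, we have $\alpha_k\ell_n^2/\alpha_n\ge\ell_k\ell_n/16$. Hence $\sum_j\ell(T_j)^2\le32Q^2$.

Let $b_n$ be the term $\beta_k$ of rank $n$, with $b_n=0$ for $n>|S|$. Since $\sum_{2^{j-1}<n\le2^j}1/n\ge\frac12$, we have $\sum_{j\ge0}b_{2^j}^2\le2\varepsilon^2$. Also, $\beta_k\le b_1\le\varepsilon$.

Let $k\in T_j$. If $n_k\le2^j$, then $\ell_k\le\sigma G16^{-j}\le\sigma G\omega_k^2$. Otherwise $\beta_k\le b_{2^j}$. Therefore

$$\sum_{k\in T}\beta_k\ell_k\le\sum_{j\ge0}b_{2^j}\,\ell(T_j)+\varepsilon\sigma G\sum_{k\in T}\omega_k^2.$$

The Cauchy–Schwarz inequality bounds the first sum by $8\varepsilon Q$. $\square$

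## 3. Methods and convergence analysis

We assume (H1) and (H2), and we fix $p^*\in\Omega$.

---

**Method 2.**

**Initialization:** Choose $x_1=y_0\in\operatorname{dom}f_2$ and nonnegative numbers $\beta_k$.

**Iterative steps:** For $k\ge1$, proceed as follows.

Step 1. Obtain $\alpha_k$ from Linesearch 1 at $x_k$. Set $z_k=FB_{\alpha_k}(x_k)$ and $y_k=FB_{\alpha_k}(z_k)$.

Step 2. Choose any $x_{k+1}\in\operatorname{dom}f_2$ with $\|x_{k+1}-y_k\|\le\beta_k\|y_k-y_{k-1}\|$.

---

**Remark 3.1.** Since $y_k\in\operatorname{dom}f_2$, Step 2 admits

$$x_{k+1}=P_{\operatorname{dom}f_2}\big(y_k+B_k(y_k-y_{k-1})\big)\tag{3.1}$$

for any linear operators $B_k$ with $\|B_k\|\le\beta_k$. These operators may depend on the iterates. Method 1 is the case $B_k=\beta_kI$.

We use the notation

$$\ell_k:=\|x_k-z_k\|+\|z_k-y_k\|,\qquad d_k:=\|x_{k+1}-y_k\|,\qquad d_0:=0.$$

Step 2 and the triangle inequality give

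$$d_k\le\beta_k(\ell_k+d_{k-1}).\tag{3.2}$$

We first derive a version of [9, Lemma 3.2] in which $\mathcal F(z_k)$ does not appear.

**Lemma 3.2.** *The points produced by Step 1 satisfy, for every $p\in\operatorname{dom}\mathcal F$,*

$$\|y_k-p\|^2+4\alpha_k\big(\mathcal F(y_k)-\mathcal F(p)\big)+\tfrac14\ell_k^2\le\|x_k-p\|^2.\tag{3.3}$$

*Proof.* We omit the index $k$. Let $u\in\operatorname{dom}f_2$ and $v=FB_\alpha(u)$. Convexity gives

$$f_1(p)\ge f_1(v)+\langle\nabla f_1(v),u-v\rangle+\langle\nabla f_1(u),p-u\rangle.$$

Add the subgradient inequality given by (2.1) and multiply by $2\alpha$. This yields

$$\|u-p\|^2\ge\|v-p\|^2+2\alpha(\mathcal F(v)-\mathcal F(p))+\|u-v\|^2-2\alpha\|\nabla f_1(v)-\nabla f_1(u)\|\|u-v\|.$$

Put $a=\|x-z\|$, $b=\|z-y\|$, $g_1=\alpha\|\nabla f_1(z)-\nabla f_1(x)\|$ and $g_2=\alpha\|\nabla f_1(y)-\nabla f_1(z)\|$. We apply the last inequality with $(u,p)$ replaced by $(x,p)$, $(z,p)$ and $(z,z)$, and add the results:

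$$\|x-p\|^2\ge\|y-p\|^2+4\alpha(\mathcal F(y)-\mathcal F(p))+a^2+3b^2-2g_1a-4g_2b.$$

Since $\mu\le1-\mu$ and $\delta<\mu/4$, the linesearch gives $g_1+g_2\le(a+b)/4$. Thus $2g_1a+4g_2b\le(a+b)\max\{a/2,b\}$. The lemma now follows from the identities

$$a^2+3b^2-\tfrac12a(a+b)-\tfrac14(a+b)^2=(\tfrac a2-b)^2+\tfrac74b^2,$$

$$a^2+3b^2-b(a+b)-\tfrac14(a+b)^2=\tfrac34(a-b)^2+b^2.\qquad\square$$

**Lemma 3.3.** *Consider Method 2, and suppose that at least one of the following conditions holds:*

- *(a) $\inf_k\alpha_k>0$;*
- *(b) there is $C_0$ such that $\|\nabla f_1(x)\|\le C_0(1+\|x\|)$ for all $x\in\operatorname{dom}f_2$;*
- *(c) the sequence $\{x_k\}$ is bounded.*

*Then there is $M>0$ such that*

$$\ell_k\le M\alpha_k\big(1+\|x_k-p^*\|\big)\quad\text{for all }k.\tag{3.4}$$

*Proof.* Put $R_k=1+\|x_k-p^*\|$. By (3.3), $\ell_k\le2R_k$. This settles case (a), and in the other cases it settles the indices with $\alpha_k=\sigma$.

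Assume (b) or (c). For $u\in\operatorname{dom}f_2$ and $0<\alpha\le\sigma$, nonexpansiveness gives

$$\|FB_\alpha(u)-p^*\|\le\|u-p^*\|+\sigma\|\nabla f_1(u)-\nabla f_1(p^*)\|.$$

Apply this twice, using (H2) in case (c). We obtain a constant $C$, independent of $k$ and $\alpha$, such that $\|\nabla f_1\|\le CR_k$ at the points $x_k$, $FB_\alpha(x_k)$ and $FB_\alpha(FB_\alpha(x_k))$.

If $\alpha_k<\sigma$, the trial value $\hat\alpha_k=\alpha_k/\theta$ was rejected. With $\hat z_k=FB_{\hat\alpha_k}(x_k)$ and $\hat y_k=FB_{\hat\alpha_k}(\hat z_k)$, it follows that

$$\frac\delta{\hat\alpha_k}\|x_k-\hat z_k\|\le\max\big\{\|\nabla f_1(\hat y_k)-\nabla f_1(\hat z_k)\|,\ \|\nabla f_1(\hat z_k)-\nabla f_1(x_k)\|\big\}.\tag{3.5}$$

By Lemma 2.2, $\|x_k-z_k\|\le\|x_k-\hat z_k\|\le2C\alpha_kR_k/(\theta\delta)$. Finally, nonexpansiveness gives $\|z_k-y_k\|\le\|x_k-z_k\|+2C\alpha_kR_k$. $\square$

The next two results use only the inequalities named in their statements. They hold for any convex function $\mathcal F$ with a minimizer $p^*$ and any sequences $x_k\in\mathcal H$, $y_k\in\operatorname{dom}\mathcal F$, $\alpha_k\in(0,\sigma]$ and $\ell_k\ge0$, with $d_k$ defined as above.

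**Lemma 3.4.** *Assume (3.3). Let $I=[i,j]$, and let $q$ satisfy $\mathcal F(q)\le\mathcal F(y_k)$ for all $k\in I$. Then*

$$\|x_k-q\|\le\|x_i-q\|+d([i,k-1])\quad\text{for }i\le k\le j+1,\tag{3.6}$$

$$\sum_{k\in I}\Big[4\alpha_k\big(\mathcal F(y_k)-\mathcal F(q)\big)+\tfrac14\ell_k^2\Big]\le\big(\|x_i-q\|+d(I)\big)^2.\tag{3.7}$$

*Proof.* By (3.3), $\|y_k-q\|\le\|x_k-q\|$ for $k\in I$, and (3.6) follows. Put $\rho_k=\|x_k-q\|+d([k,j])$. Then $\rho_{k+1}\le\|y_k-q\|+d([k,j])$, so

$$\rho_k^2-\rho_{k+1}^2\ge\|x_k-q\|^2-\|y_k-q\|^2.$$

Summing over $I$ and using (3.3) proves (3.7). $\square$

The following proposition is the core of the paper. Without inertia, the values $\mathcal F(y_k)$ decrease, and a weighted estimate of the steps can be obtained as in Güler's analysis of the proximal point algorithm [7]. With inertia and small stepsizes, the values may increase. We therefore apply that type of estimate only at the indices where a new lowest value is reached, and treat the intervals between them by induction.

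**Proposition 3.5.** *If (1.3), (3.2), (3.3) and (3.4) hold, then $\sum_kd_k<\infty$.*

*Proof.* Since $\beta_k\to0$, dominated convergence allows us to fix $m$ so large that

$$\varepsilon:=\Big(\sum_{n\ge1}\frac1n\min\Big\{\beta_n^*,\ \sup_{k\ge m}\beta_k\Big\}^2\Big)^{1/2}\le\min\Big\{\frac1{512},\frac1{92\sigma M}\Big\}.$$

Let $N\ge m$, and put

$$S=[m,N],\qquad R=1+\max_{k\in S}\|x_k-p^*\|,\qquad\nu=\varepsilon\sigma MR.$$

Lemma 2.3 applies on $S$ with this $\varepsilon$ and with $G=MR$. Its weights satisfy $\omega(S)\le2$, and $\beta_k\le\varepsilon$ on $S$.

The *records* of an interval $I=[i,j]\subset S$ are the index $i$ and those $k\in I$ for which $\mathcal F(y_k)<\mathcal F(y_n)$ whenever $i\le n<k$. We denote their set by $\mathcal R(I)$. An *excursion* is an interval $B=[r,j]\subset S$ on which $\mathcal F(y_k)\ge\mathcal F(y_r)$, and we write $B'=B\setminus\{r\}$. Every interval is partitioned into excursions whose first elements are its records. For an excursion $[r,j]$, the definition of $d_r$ and (3.6) with $q=y_r$ give

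$$\|x_k-y_r\|\le d([r,k-1])\quad\text{for }r<k\le j+1.\tag{3.8}$$

*Step 1: the records.* Let $I=[i,j]\subset S$, and suppose that $\mathcal F(q)\le\mathcal F(y_k)$ on $I$. Let $\rho$ satisfy $\rho\ge\|x_i-q\|+d(I)$ and $\rho\ge d_{i-1}$. We claim that

$$d(\mathcal R(I))\le32\varepsilon\rho+\nu\sum_{k\in I}\omega_k^2.\tag{3.9}$$

For a record $r>i$, let $r^-$ be the preceding record and put $K_r=d([r^-,r-1])$. By (3.8), $\|x_r-y_{r^-}\|\le K_r$. Hence (3.3) with $p=y_{r^-}$ gives

$$4\alpha_r\big(\mathcal F(y_{r^-})-\mathcal F(y_r)\big)\ge\tfrac14\ell_r^2-K_r^2.$$

Let $T$ be the set of records $r>i$ with $\ell_r>4K_r$. For $r\in T$, we get

$$\frac{\ell_r^2}{\alpha_r}\le\frac{64}3\big(\mathcal F(y_{r^-})-\mathcal F(y_r)\big).$$

The values at successive records decrease and are at least $\mathcal F(q)$. Telescoping and using (3.7), we obtain

$$\sum_{k,n\in T,\ k\le n}\frac{\alpha_k\ell_n^2}{\alpha_n}\le\sum_{k\in T}\Big[\ell_k^2+\frac{64}3\alpha_k\big(\mathcal F(y_k)-\mathcal F(q)\big)\Big]\le\frac{16}3\rho^2\le(3\rho)^2.$$

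Lemma 2.3 now gives $\sum_{k\in T}\beta_k\ell_k\le24\varepsilon\rho+\nu\sum_{k\in I}\omega_k^2$.

By (3.7), $\ell_i\le2\rho$. Since $\sum_rK_r\le d(I)\le\rho$, it follows that $\ell(\mathcal R(I)\setminus T)\le6\rho$. Moreover, $\sum_{r\in\mathcal R(I)}d_{r-1}\le2\rho$. Summing (3.2) over the records proves (3.9).

*Step 2: the excursions.* We claim that every excursion $B=[r,j]$ satisfies

$$d(B)\le2d_r+8\nu\,\omega(B')^2.\tag{3.10}$$

We use induction on $|B|$. The case $|B|=1$ is immediate.

If $|B|>1$, let $c$ be the first index in $B'$ with $\omega([r+1,c])\ge\omega(B')/2$. Split $B'$ into $I_1=[r+1,c-1]$, which may be empty, and $I_2=[c,j]$. Partition each of these intervals into excursions at its own records, and call all the resulting excursions $B_1,\dots,B_n$.

Since $c$ is a record of $I_2$, each $B_l'$ lies in $I_1$ or in $[c+1,j]$. Both sets have weight at most $\omega(B')/2$. Therefore

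$$\sum_l\omega(B_l')^2\le\tfrac12\omega(B')^2.$$

By (3.8), Step 1 applies to each nonempty interval among $I_1,I_2$, with $q=y_r$ and $\rho=d(B)$. Together with the induction hypothesis, this gives

$$\begin{aligned}d(B)&\le d_r+2d(\mathcal R(I_1))+2d(\mathcal R(I_2))+4\nu\,\omega(B')^2\\&\le d_r+128\varepsilon\,d(B)+6\nu\,\omega(B')^2.\end{aligned}$$

As $128\varepsilon\le\frac14$, inequality (3.10) follows.

*Step 3: the whole interval.* Put $c_0=\|x_m-p^*\|+d_{m-1}$. Partition $S$ into excursions at its records. Apply (3.10) to each of them, and then apply (3.9) to $S$ with $q=p^*$ and $\rho=c_0+d(S)$. We obtain

$$d(S)\le2d(\mathcal R(S))+32\nu\le\tfrac18\big(c_0+d(S)\big)+40\nu.$$

Hence $d(S)\le c_0/7+46\nu\le c_0/7+R/2$. By (3.6), $R\le1+c_0+d(S)$. Consequently $d(S)\le1+2c_0$, and this bound does not depend on $N$. $\square$

We can now prove the main theorem.

**Theorem 3.6.** *Assume (H1), (H2) and $\Omega\ne\emptyset$, and let $\{x_k\}$ be generated by Method 2.*

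*(i) Suppose that (1.3) holds, together with at least one of the conditions (a), (b), (c) of Lemma 3.3. Then $\sum_k\|x_{k+1}-y_k\|<\infty$, and $\{x_k\}$ converges weakly to a point of $\Omega$.*

*(ii) If $\sum_k\beta_k^2<\infty$, the same conclusions hold without assuming (a), (b) or (c).*

*Proof.* (i) Lemmas 3.2 and 3.3 and Proposition 3.5 give $\sum d_k<\infty$. For each $p\in\Omega$, we have $\|x_{k+1}-p\|\le\|x_k-p\|+d_k$, so $\lim_k\|x_k-p\|$ exists. By (3.7),

$$\ell_k\to0\quad\text{and}\quad\alpha_k\big(\mathcal F(y_k)-\min\mathcal F\big)\to0.$$

Let $x_k\rightharpoonup\bar x$ along a subsequence. After passing to a further subsequence, either $\alpha_k$ is bounded away from zero or $\alpha_k\to0$. The limits below are taken along this subsequence.

In the first case, $y_k\rightharpoonup\bar x$ and $\mathcal F(y_k)\to\min\mathcal F$. Weak lower semicontinuity gives $\bar x\in\Omega$.

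In the second case, we use the last rejected trial, as in [4]. Lemma 2.2 gives $\|x_k-\hat z_k\|\le\ell_k/\theta\to0$. By nonexpansiveness and (H2),

$$\|\hat y_k-\hat z_k\|\le\|\hat z_k-x_k\|+\hat\alpha_k\|\nabla f_1(\hat z_k)-\nabla f_1(x_k)\|\to0.$$

Uniform continuity now shows that the right side of (3.5) tends to zero. Hence

$$v_k:=\frac{x_k-\hat z_k}{\hat\alpha_k}+\nabla f_1(\hat z_k)-\nabla f_1(x_k)\to0.$$

By (2.1), $v_k\in\partial\mathcal F(\hat z_k)$. Thus $\mathcal F(\hat z_k)\le\min\mathcal F+\langle v_k,\hat z_k-p^*\rangle$, and the last term tends to zero. Since $\hat z_k\rightharpoonup\bar x$, we again have $\bar x\in\Omega$. Lemma 2.1 completes the proof of (i).

(ii) Condition (1.3) holds, so it suffices to verify (c). Choose $m$ with $\sum_{k\ge m}\beta_k^2\le1/36$. For $S=[m,N]$, put $c_0=\|x_m-p^*\|+d_{m-1}$ and $\rho=c_0+d(S)$. By (3.2), (3.7) and the Cauchy–Schwarz inequality,

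$$d(S)\le\tfrac16\cdot2\rho+\tfrac16\rho=\tfrac12\rho.$$

Hence $d(S)\le c_0$ for all $N$, and (3.6) shows that $\{x_k\}$ is bounded. $\square$

In particular, Theorem 1.1 remains true without its hypothesis on the stepsizes.

When the stepsizes are bounded below, no rearrangement is needed. Moreover, only the deviation from a parallel inertial term has to decay.

---

**Method 3.** Choose nonnegative numbers $\tau_k$ and $\beta_k$. Proceed as in Method 2, but in Step 2 choose any $x_{k+1}\in\operatorname{dom}f_2$ such that

$$\big\|x_{k+1}-P_{\operatorname{dom}f_2}\big(y_k+\tau_k(y_k-y_{k-1})\big)\big\|\le\beta_k\|y_k-y_{k-1}\|.$$

---

**Theorem 3.7.** *Assume (H1), (H2) and $\Omega\ne\emptyset$, and let $\{x_k\}$ be generated by Method 3. Suppose that $\alpha_k\ge\alpha>0$ for all $k$, and that*

$$\beta_k\to0,\qquad\sum_k\frac{\beta_k^2}k<\infty,\qquad\limsup_{k\to\infty}\ \tau_k^2\max\Big\{1,\frac{\alpha_k}{\alpha_{k+1}}\Big\}<1.$$

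*Then $\{x_k\}$ converges weakly to a point of $\Omega$, and $\mathcal F(y_k)-\min\mathcal F=o(1/k)$.*

The condition on $\tau_k$ holds if $\limsup\tau_k<\sqrt{\alpha/\sigma}$. If the stepsizes are eventually constant, it reduces to $\limsup\tau_k<1$.

*Proof.* Put

$$s_k=\|y_k-y_{k-1}\|,\qquad e_k=\mathcal F(y_k)-\min\mathcal F,\qquad w_k=y_k+\tau_k(y_k-y_{k-1}).$$

For $p\in\operatorname{dom}f_2$, we have

$$\|x_{k+1}-p\|\le\|w_k-p\|+\beta_ks_k.\tag{3.11}$$

Taking $p=y_k$ in (3.11) and in (3.3) at the index $k+1$, we get

$$s_{k+1}^2+4\alpha_{k+1}(e_{k+1}-e_k)\le(\tau_k+\beta_k)^2s_k^2.$$

Let $W_k=4e_k+s_k^2/\alpha_k$. By the hypotheses, there are $k_0$, $c>0$ and $\tau<1$ such that, for $k\ge k_0$,

$$\tau_k\le\tau,\qquad\beta_k\le1,\qquad W_{k+1}+cs_k^2\le W_k.\tag{3.12}$$

In particular, $c\sum_{k\ge j}s_k^2\le W_j$ for $j\ge k_0$.

Fix $p\in\Omega$ and put $h_k=\|y_k-p\|^2$. Then

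$$\|w_k-p\|^2=h_k+\tau_k(h_k-h_{k-1})+\tau_k(1+\tau_k)s_k^2.$$

For $k\ge k_0$, we also have $\|w_k-p\|\le\sqrt{h_k}+s_k$. Thus (3.3) and (3.11) yield

$$h_{k+1}-h_k+4\alpha e_{k+1}\le\tau_k(h_k-h_{k-1})+r_k,\qquad r_k:=5s_k^2+2\beta_ks_k\sqrt{h_k}.\tag{3.13}$$

We show that $\sum r_k<\infty$. Following Attouch and Cabot [2], define $t_k=1+\tau_k+\tau_k\tau_{k+1}+\cdots$ for $k\ge k_0$. Then $t_k=1+\tau_kt_{k+1}$ and $1\le t_k\le\bar t:=1/(1-\tau)$. With $H_k=t_kh_k-(t_k-1)h_{k-1}$, multiplication of (3.13) by $t_{k+1}$ gives

$$H_{k+1}+4\alpha e_{k+1}\le H_k+\bar t\,r_k.\tag{3.14}$$

For $n\ge m\ge k_0$, put $G_n=r([m,n])$. Below, $C$ denotes constants independent of $m$ and $n$, and $C_m$ denotes constants independent of $n$.

The number $h_k$ is a convex combination of $h_{k-1}$ and $H_k$. Hence (3.14) gives

$$\max_{m\le k\le n}h_k\le C_m+CG_n.$$

Since $H_{n+1}\ge-\bar th_n$, summing (3.14) also gives $e([m,n])\le C_m+CG_n$. By (3.12),

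$$c\sum_{k=m}^n(k-m+1)s_k^2\le\sum_{j=m}^nW_j\le C_m+CG_n.\tag{3.15}$$

As $\sum s_k^2<\infty$, it follows that $\sum_{k=m}^nks_k^2\le C_m+CG_n$. The definition of $r_k$ and the Cauchy–Schwarz inequality now give

$$G_n\le C_m+2\Big(\sum_{k\ge m}\frac{\beta_k^2}k\Big)^{1/2}(C_m+CG_n).$$

For large $m$, the coefficient of $G_n$ on the right is at most $\frac12$. Thus $\sum r_k<\infty$.

By (3.13), $(h_{k+1}-h_k)_+\le\tau(h_k-h_{k-1})_++r_k$. As in [1], these positive parts are therefore summable, and $\{h_k\}$ converges. By (3.12) and (3.15), the sequence $\{W_k\}$ is eventually nonincreasing and summable, so $W_k=o(1/k)$. This proves the rate and shows that all weak cluster points of $\{y_k\}$ lie in $\Omega$. Lemma 2.1 applies to $\{y_k\}$. Finally, $\|x_{k+1}-y_k\|\le(\tau_k+\beta_k)s_k\to0$. $\square$

We next show that the condition on $\{\beta_k\}$ cannot be weakened for nonincreasing sequences. The objective functions in the examples do not depend on $\{\beta_k\}$.

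**Theorem 3.8.** *Let $\{\beta_k\}$ be nonnegative and nonincreasing, with $\sum_k\beta_k^2/k=\infty$. Let $f_1=0$ and $\lambda>0$.*

*(i) For $\mathcal H=L^2(0,1)$ and $f_2(u)=\lambda\|u\|_{L^1}$, some run of Method 2 satisfies $\|x_k\|\to\infty$.*

*(ii) For $\mathcal H=L^2(0,1)\times\mathbb R$ and $f_2(u,t)=\lambda\|u\|_{L^1}$, some run of Method 2 is bounded and does not converge weakly.*

*In both cases, (H1) and (H2) hold, $0\in\Omega$, and $\alpha_k=\sigma$ for all $k$.*

*Proof.* The function $f_2$ is finite, convex and continuous, and it is minimized at $0$. Since $f_1=0$, the linesearch accepts $\sigma$. Step 1 is then soft thresholding of the $L^2$ component at level $2\sigma\lambda$. After rescaling the iterates, we may assume that this level is $1$.

Put

$$b_k=\min\{\beta_k,1\},\qquad\kappa_k=\frac{b_k^2}{64k},\qquad\Pi_0=1,\qquad\Pi_k=\prod_{i=1}^k(1+\kappa_i).$$

Then $\sum\kappa_k=\infty$, so $\Pi_k\to\infty$. Since $(1+\kappa_k)^2\le k/(k-1)$ for $k\ge2$, the sequence $\Pi_k/\sqrt k$ is nonincreasing. Also, $\kappa_i/\Pi_i=1/\Pi_{i-1}-1/\Pi_i$. Therefore

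$$\sum_{j=1}^i\frac1{\Pi_j}\le\frac{2i}{\Pi_i},\qquad\sum_{i\ge k}\frac{\kappa_i}{\Pi_i}=\frac1{\Pi_{k-1}}.\tag{3.16}$$

Let $a=1$ in case (i) and $a=0$ in case (ii). The numbers $\gamma_k=\kappa_k\Pi_k^a/k$ are nonincreasing and lie in $(0,1)$. Let $\chi_k$ be the function equal to $1$ on $(0,\gamma_k)$ and to $0$ elsewhere, and define

$$u_k=\Pi_k\sum_{i\ge k}\frac{\chi_i}{\Pi_i}.$$

We have $\langle\chi_i,\chi_j\rangle=\gamma_i$ for $j\le i$. By monotone convergence and (3.16),

$$\|u_k\|^2\le2\Pi_k^2\sum_{i\ge k}\frac{\gamma_i}{\Pi_i}\cdot\frac{2i}{\Pi_i}=4\Pi_k^2\sum_{i\ge k}\kappa_i\Pi_i^{a-2}\le\frac{4\Pi_k^{1+a}}{\Pi_{k-1}}\le9\Pi_k^a.\tag{3.17}$$

The function $u_k$ is at least $1$ on $(0,\gamma_k)$ and vanishes elsewhere. Soft thresholding therefore maps it to

$$u_k-\chi_k=\frac{u_{k+1}}{1+\kappa_{k+1}}.$$

In case (i), set $x_k=u_k$. In case (ii), set $x_k=(u_k,t_k)$, where $t_1=0$ and $t_k=t_{k-1}\pm\kappa_k$. Choose the signs so that $t_k$ increases until it is at least $1$, then decreases until it is at most $0$, and so on. Since $\sum\kappa_k=\infty$ and $\kappa_k\le1$, the sequence $\{t_k\}$ is bounded and divergent.

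We check that Step 2 is respected. In both cases $\|x_k-y_k\|=\sqrt{\gamma_k}$. For $k\ge2$, (3.17) gives

$$d_{k-1}\le\kappa_k\|u_k\|+\kappa_k\le4\kappa_k\Pi_k^{a/2}=\tfrac12b_k\sqrt{\gamma_k}.\tag{3.18}$$

The resulting bound also holds for $d_0=0$. Hence $\|y_k-y_{k-1}\|\ge\sqrt{\gamma_k}-d_{k-1}\ge\frac12\sqrt{\gamma_k}$, and so

$$d_k\le\tfrac12b_{k+1}\sqrt{\gamma_{k+1}}\le\beta_k\|y_k-y_{k-1}\|.$$

Thus $\{x_k\}$ is a run of Method 2. In case (ii), it is bounded by (3.17), and its last coordinate diverges. In case (i),

$$\|u_k\|^2\ge\Pi_k^2\sum_{i\ge2k}\frac{(i-k+1)\gamma_i}{\Pi_i^2}\ge\frac{\Pi_k^2}2\sum_{i\ge2k}\frac{\kappa_i}{\Pi_i}=\frac{\Pi_k^2}{2\Pi_{2k-1}}\ge\frac{\Pi_k}{2\sqrt2}\to\infty.\qquad\square$$

**Corollary 3.9.** *Let $\mathcal H$ be infinite-dimensional and let $\{\beta_k\}$ be nonnegative and nonincreasing. Consider all solvable problems (1.1) on $\mathcal H$ that satisfy (H1) and (H2). The following statements are equivalent.*

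1. *$\sum_k\beta_k^2/k<\infty$.*
2. *Every run of Method 2 with $\inf_k\alpha_k>0$ converges weakly to a solution.*
3. *Every run of Method 2 on a problem satisfying condition (b) of Lemma 3.3 converges weakly to a solution.*
4. *Every bounded run of Method 2 converges weakly to a solution.*

*Proof.* By Theorem 3.6, the first statement implies the others. For the converses, identify either space in Theorem 3.8 isometrically with a closed subspace of $\mathcal H$. Extend $f_2$ to $\mathcal H$ by composing it with the orthogonal projection onto that subspace. The constructed runs are then runs in $\mathcal H$. $\square$

## 4. Applications

### 4.1. Regression problems

Given $a_1,\dots,a_n\in\mathcal H$, real targets $c_1,\dots,c_n$ and an exponent $1<p\le2$, consider

$$\min_{x\in\mathcal H}\ \frac1p\sum_{i=1}^n|\langle a_i,x\rangle-c_i|^p+f_2(x).$$

We assume that the penalty $f_2$ is as in (H1) and that a solution exists. The LASSO is the case of $p=2$ with an $\ell^1$ penalty.

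The gradient of the loss is Hölder continuous with exponent $p-1$, so (H2) and condition (b) of Lemma 3.3 hold. For $p<2$, it is in general not Lipschitz continuous, and the stepsize bound of [9, Proposition 3.5] does not apply. Theorem 3.6 still gives weak convergence to a solution with the update (3.1), for arbitrary operators satisfying

$$\|B_k\|\le\frac C{(\log(k+1))^r},\qquad r>\tfrac12.$$

In $\mathbb R^d$, for example, each coefficient may be given its own inertial parameter, of either sign, within this bound.

### 4.2. Inexact proximal point algorithms

Let $\mathcal F$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer. Criterion (B) of Rockafellar [12] requires

$$\|x_{k+1}-\operatorname{prox}_{c_k\mathcal F}(x_k)\|\le\beta_k\|x_{k+1}-x_k\|\tag{4.1}$$

with $\sum\beta_k<\infty$.

**Corollary 4.1.** *(i) Suppose that $0<\inf c_k\le\sup c_k<\infty$ and that (1.3) holds. Then every sequence satisfying (4.1) converges weakly to a minimizer of $\mathcal F$.*

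*(ii) Suppose that $\{\beta_k\}$ is nonnegative and nonincreasing, with $\sum\beta_k^2/k=\infty$. Then, for $\mathcal F=\|\cdot\|_{L^1}$ on $L^2(0,1)$ and $c_k=1$, some sequence satisfying (4.1) has $\|x_k\|\to\infty$.*

*Proof.* (i) Put $y_k=\operatorname{prox}_{c_k\mathcal F}(x_k)$, $\ell_k=\|x_k-y_k\|$, $\alpha_k=c_k/2$ and $\sigma=\sup\alpha_k$. The inclusion $(x_k-y_k)/c_k\in\partial\mathcal F(y_k)$ gives (3.3). Inequality (3.4) follows as in case (a) of Lemma 3.3.

After discarding finitely many terms, we may assume that $\beta_k\le\frac12$. Then (4.1) gives $d_k\le\beta_k(d_k+\ell_k)$, and hence $d_k\le2\beta_k\ell_k$. Proposition 3.5, applied with the parameters $2\beta_k$, yields $\sum d_k<\infty$. Thus $\|x_k-p\|$ converges for every minimizer $p$. By (3.7), $\ell_k\to0$ and $\mathcal F(y_k)\to\min\mathcal F$. Weak lower semicontinuity and Lemma 2.1 give the conclusion.

(ii) Take the sequence $x_k=u_k$ from the proof of Theorem 3.8(i). By (3.18), $d_k\le\frac12b_k\sqrt{\gamma_k}$. Hence $\|x_{k+1}-x_k\|\ge\sqrt{\gamma_k}-d_k\ge\frac12\sqrt{\gamma_k}$, and (4.1) holds. $\square$

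## 5. Conclusions

The hypothesis $\sum\beta_k<\infty$ in the theorem of Hanjing, Jailoka and Suantai can be replaced by $\sum(\beta_k^*)^2/k<\infty$, even when the inertial term has an arbitrary direction. Their lower bound on the stepsizes can be replaced by linear growth of the gradient or by boundedness of the iterates. None of these three conditions is needed for square-summable parameters.

For arbitrary directions and nonincreasing parameters in infinite dimensions, the new condition is exact. In that setting, and under any of the three conditions, the choice $\beta_k=(\log(k+1))^{-r}$ with $r\ge0$ guarantees weak convergence if and only if $r>\frac12$. We have not decided whether the three conditions can all be omitted when (1.3) holds and $\sum\beta_k^2=\infty$, and we make no claim of necessity in finite dimensions.

## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
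2. H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, *SIAM J. Optim.*, **28** (2018), 849–874.
3. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
4. J. Y. Bello Cruz, T. T. A. Nghia, On the convergence of the forward-backward splitting method with linesearches, *Optim. Methods Softw.*, **31** (2016), 1209–1238.
5. R. I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715, 2025.
6. P. L. Combettes, V. R. Wajs, Signal recovery by proximal forward-backward splitting, *Multiscale Model. Simul.*, **4** (2005), 1168–1200.
7. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403–419.
8. D. Han, B. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.*, **263** (2001), 343–354.
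9. A. Hanjing, P. Jailoka, S. Suantai, An accelerated forward-backward algorithm with a new linesearch for convex minimization problems and its applications, *AIMS Math.*, **6** (2021), 6180–6200.
10. U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513, 2025.
11. K. Kankam, N. Pholasa, P. Cholamjiak, On convergence and complexity of the modified forward-backward method involving new linesearches for convex minimization, *Math. Methods Appl. Sci.*, **42** (2019), 1352–1362.
12. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877–898.
13. H. Sadeghi, S. Banert, P. Giselsson, Forward-backward splitting with deviations for monotone inclusions, arXiv:2112.00776, 2021.
14. S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM J. Optim.*, **27** (2017), 2153–2181.
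15. M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59–70.
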